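# Global Convergence of Regularized Latent Semantic Indexing: Learning Laplace Topics from a Random Start

Claude

*Autonomous unpublished manuscript*

Regularized Latent Semantic Indexing (RLSI) learns topics by alternating between a Lasso problem and a ridge regression problem, starting from a random matrix. Its objective is non-convex, and existing recovery guarantees for such alternating schemes need a start close to the solution. In this paper we prove that batch RLSI recovers all the topics from a random start. We assume independent Laplace topic weights, isotropic document representations, and Gaussian noise, which includes the probabilistic model underlying RLSI. The number of topics is arbitrary, but fixed and known. The numbers of terms and documents grow proportionally, the regularization is weak relative to the data, and the start is one of two suitably scaled Gaussian constructions. We show that the iterates follow a preconditioned gradient flow of a limiting objective. The main step is to prove that every critical point of this objective is either the true solution or a strict saddle. The same argument shows that the population likelihood of noiseless independent component analysis with Laplace sources has no spurious local maximum, in any dimension.

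Categories and Subject Descriptors: H.3 [**Information Storage and Retrieval**]: Content Analysis and Indexing

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Topic Modeling, Alternating Minimization, Random Initialization, Dictionary Learning, Independent Component Analysis

## 1. INTRODUCTION

A topic model explains a term-document matrix $D\in\mathbb R^{M\times N}$ by a term-topic matrix $U\in\mathbb R^{M\times K}$ and a topic-document matrix $V\in\mathbb R^{K\times N}$. Latent Semantic Indexing (LSI) [Deerwester et al. 1990] makes the topics orthogonal. RLSI [Wang et al. 2013] instead minimizes

$$\|D-UV\|_F^2+\lambda_1\|U\|_1+\lambda_2\|V\|_F^2, \tag{1}$$

where $\|U\|_1$ is the sum of the absolute entries. Batch RLSI draws $V_0$ at random. For $t=1,2,\dots$, it computes $U_t$ by minimizing Eq. (1) with $V=V_{t-1}$, and then $V_t$ by minimizing Eq. (1) with $U=U_t$.

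In the experiments of Wang et al., this procedure separates themes that LSI mixes together. It has not been known whether it finds the true topics when these exist, even for data drawn from the model whose maximum a posteriori estimator is Eq. (1). The same question arises for the alternating algorithms of sparse coding [Olshausen and Field 1997].

Our contributions are 1) we prove that, for Laplace topics and every $K$, the large-collection limit of the RLSI objective has no spurious local minimum, and all its other critical points are strict saddles; 2) we prove that, in this limit, batch RLSI with exact updates recovers all $K$ topics from a suitably scaled random start, without restarts, deflation, or added noise; 3) we obtain the same landscape result for maximum likelihood Independent Component Analysis (ICA) with Laplace sources.

Section 2 reviews related work and Section 3 explains the difficulty. Sections 4 and 5 state the results on the landscape and on the algorithm. Section 6 discusses ICA and the scope of the results, and Section 7 concludes. All proofs are in the Appendix.

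## 2. RELATED WORK

### 2.1. Alternating Minimization

Mairal et al. [2010] showed that online dictionary learning approaches the set of stationary points, and Wang et al. [2013] bounded the increments of online RLSI. These results do not say which solution is found. Recovery by alternating updates has been proved for dictionary learning [Arora et al. 2015; Agarwal et al. 2016; Chatterji and Bartlett 2017], topic models [Awasthi and Risteski 2015], and non-negative factorization [Li et al. 2016]. These analyses need an initialization that already carries substantial information about the individual factors.

### 2.2. Optimization Landscapes

For $\ell_1$ dictionary learning, Gribonval and Schnass [2010] gave conditions under which the truth is a local minimum. The closest result to our landscape theorem is that of Wang et al. [2020], who showed that a complete dictionary can be the only *sharp* local minimum. This does not exclude other local minima. Hu and Huang [2023] and Sun and Huang [2025] identified the global minimizers of objectives involving a volume term.

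Guarantees from a random or arbitrary start are known for methods that extract one component at a time [Delfosse and Loubaton 1995; Sun et al. 2017; Bai et al. 2019; Christie et al. 2026]. Zhai et al. [2020] learn a whole orthogonal dictionary by $\ell_4$ maximization and prove local convergence. For maximum likelihood ICA, local stability of the true solution is classical [Amari et al. 1997]. We know of no earlier proof that excludes spurious local minima of the full-matrix objectives studied here for all $K$.

We borrow two main ideas. One is the representation of a Laplace variable as a Gaussian scale mixture [Andrews and Mallows 1974], used for moment comparisons by Eskenazis et al. [2018]. The other is that strict saddles attract only a null set of starting points [Lee et al. 2019].

## 3. NON-CONVEXITY OF TOPIC MODELS

Suppose that $D=U_\star V_\star$. For every invertible $K\times K$ matrix $B$, with $W=B^{-1}$, the pair

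$$U=U_\star W^T,\qquad V=B^TV_\star \tag{2}$$

fits the data exactly. Row $w_j$ of $W$ tells how the $j$th learned topic mixes the true topics. The quadratic loss determines only the span of the topics, so the regularizers must select $W$.

Each row of $W$ is attracted to the coordinate axes by the $\ell_1$ penalty. However, the rows are coupled through $\|W^{-1}\|_F^2$, and they might block one another in a mixed configuration. An analysis of one row at a time cannot rule this out.

## 4. LANDSCAPE OF REGULARIZED LATENT SEMANTIC INDEXING

### 4.1. Problem Formulation

Let $x\in\mathbb R^K$ have independent entries with the Laplace density $\frac12e^{-|x|}$, and define

$$f(w)=\mathbb E|\langle w,x\rangle|.$$

Suppose that the rows of $U_\star$ are independent copies of $x$ and that $V_\star V_\star^T/N\to I$. Write $\lambda_1=\ell_1\epsilon N$ and $\lambda_2=\ell_2\epsilon M$. On the pairs in Eq. (2), the objective divided by $\epsilon MN$ converges to

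$$F(B)=\ell_1\sum_{j=1}^Kf(w_j)+\ell_2\|B\|_F^2 . \tag{3}$$

The function $F$ is twice continuously differentiable on the invertible matrices, and its sublevel sets are compact (Lemma A.1). We put $\varrho=(\ell_1/2\ell_2)^{1/3}$ and write $\Pi$ for a signed permutation matrix.

### 4.2. Critical Points

**Theorem 4.1.** *Let $K\ge1$ and $\ell_1,\ell_2>0$. The global minimizers of $F$ are the matrices $\varrho\Pi$. At every other critical point, the Hessian of $F$ has a negative eigenvalue.*

The proof selects a mixed row $a$ of $W$ by an extremal rule, together with its largest entry $b$. It then moves in the direction

$$H=e_ae_b^T-\beta\,We_be_a^TW \tag{4}$$

for a suitable $\beta>0$. The first term changes the share of true topic $b$ in learned topic $a$, and the second term makes the other topics give way. An inequality for sums of Laplace variables (Lemma A.2) shows that the gain in row $a$ exceeds the total cost in the other rows, however many there are.

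## 5. BATCH RLSI FROM A RANDOM START

### 5.1. Formulation

**Assumption 5.1.** *$D=U_\star V_\star+Z$, with the three matrices independent. The rows of $U_\star$ are independent copies of $x$. The columns of $V_\star$ are i.i.d. from a fixed law with $\mathbb E\,vv^T=I$. The entries of $Z$ are i.i.d. $\mathcal N(0,\sigma^2)$. Here $K$ and $\sigma>0$ are fixed, $N\to\infty$, and $M/N$ tends to a limit in $(0,\infty)$.*

**Assumption 5.2.** *Batch RLSI is run with $K$ topics, and its subproblems are solved exactly. For some $\epsilon=\epsilon_N$ with $1/N\le\epsilon\to0$, we have $\lambda_1/(\epsilon N)\to\ell_1>0$ and $\lambda_2/(\epsilon M)\to\ell_2>0$.* Any fixed positive $\lambda_1,\lambda_2$ qualify, with $\epsilon=1/N$.

**Assumption 5.3.** *For a fixed $\varsigma>0$ and a matrix $R$ independent of the data, one of the following holds.*

*(a) $V_0=\varsigma R^TD$, where $R\in\mathbb R^{M\times K}$ has i.i.d. $\mathcal N(0,1/M)$ entries.*

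*(b) $\epsilon=1/N$ and $V_0=\varsigma R$, where $R\in\mathbb R^{K\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries.*

Start (a) projects the documents onto random topics, while start (b) ignores the data. Multiplying $D$ and all $V_t$ by a constant changes only $\lambda_1$, $\sigma$, and $\varsigma$. Hence the assumptions cover the probabilistic model in Section 6.2 of Wang et al. [2013], with the algorithm using that model's own $\lambda_1$ and $\lambda_2$.

### 5.2. Convergence Analysis

We measure the error, up to the order and signs of the topics, by

$$\operatorname{err}_t=\min_\Pi\left(\frac{\|\varrho U_t-U_\star\Pi\|_F}{\sqrt M}+\frac{\|\varrho^{-1}V_t-\Pi^TV_\star\|_F}{\sqrt N}\right).$$

**Theorem 5.4.** *Under Assumptions 5.1–5.3, for every $\eta>0$ there is a finite $T$, depending only on $K,\sigma,\varsigma,\ell_1,\ell_2$, and $\eta$, such that*

$$\liminf_{N\to\infty}\ \Pr\big(\operatorname{err}_t\le\eta\ \text{ for all }t\ge T/\epsilon\big)\ge1-\eta .$$

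The proof shows that the algorithm has two phases. The first iteration approximately finds the span of the topics, with a random mixing matrix. The later iterations undo the mixing by following, with step size $\epsilon$, the flow

$$\dot B=-\tfrac14\nabla F(B)\,B^TB . \tag{5}$$

## 6. DISCUSSIONS

### 6.1. Relationship with Independent Component Analysis

In noiseless ICA one observes $Ax$, where $A$ is an unknown invertible matrix. With Laplace sources, the expected negative log-likelihood of an unmixing matrix $\widetilde W$ is, up to a constant,

$$\mathcal L(W)=\sum_{j=1}^Kf(w_j)-\log|\det W|,\qquad W=\widetilde WA .$$

This is the Infomax objective [Bell and Sejnowski 1995] with the nonlinearity matched to the sources.

**Theorem 6.1.** *For every $K$, the global minimizers of $\mathcal L$ are the signed permutation matrices. At every other critical point, its Hessian has a negative eigenvalue.*

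### 6.2. Scope of the Results

With fixed $\lambda_1,\lambda_2$, Theorem 5.4 uses $O(N)$ iterations. With start (a) and stronger regularization, $\epsilon$ may vanish arbitrarily slowly, so the number of iterations may grow arbitrarily slowly. The order $1/\epsilon$ is necessary, because $o(1/\epsilon)$ iterations leave the initial mixing asymptotically unchanged (Lemmas A.4 and A.5).

Theorems 4.1 and 6.1 concern population objectives and do not exclude local minima in a finite sample. Theorem 5.4 gives no explicit dependence of $T$ or of the collection size on $K$. The proofs use the Laplace law, so they do not cover topics with exact zeros or non-negative weights.

## 7. CONCLUSIONS

We have shown that batch RLSI, from a suitably scaled random start, asymptotically recovers any fixed and known number of topics under its own probabilistic model. The reason is that the $\ell_1$ penalty on topics and the $\ell_2$ penalty on documents together leave no stable mixed configuration. Bounds polynomial in $K$, and a description of the priors for which the result holds, remain open.

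## APPENDIX

We first establish two lemmas on $f$ and prove the landscape theorems. We then turn to the algorithm. For $w\ne0$, let $\phi(t)=\prod_i(1+w_i^2t^2)^{-1}$ be the characteristic function of $\langle w,x\rangle$, and put

$$c_0(w)=\frac4\pi\int_0^\infty\phi\,dt,\qquad c_i(w)=\frac4\pi\int_0^\infty\frac{\phi}{1+w_i^2t^2}\,dt\quad(1\le i\le K).$$

Thus $0<c_i\le c_0$, and $c_i$ is smallest where $|w_i|$ is largest.

**Lemma A.1.** *The convex function $f$ is semialgebraic, and it is $C^2$ away from $0$. For $w\ne0$:*

*(i) $\partial_if=c_iw_i$, $\ f=\sum_ic_iw_i^2$, $\ (\nabla^2f)w=0$, and $\nabla^2f\preceq\operatorname{diag}(c_1,\dots,c_K)$.*

*(ii) $\|w\|^2\le f^2\le\frac4\pi\|w\|^2$, and $fc_i\ge1$ whenever $w_i\neq0$.*

PROOF. We have $f=\frac2\pi\int_0^\infty(1-\phi)t^{-2}dt$. Let $g_i=w_it/(1+w_i^2t^2)$. Differentiation gives $\partial_if=c_iw_i$ and

$$\nabla^2f=\operatorname{diag}(c_i)-\frac8\pi\int_0^\infty\big(gg^T+\operatorname{diag}(g_i^2)\big)\phi\,dt . \tag{6}$$

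The bounds $|g_i|\le\frac12$ and $\phi\le(1+\|w\|^2t^2)^{-1}$ justify the differentiation and give continuity. The other identities in (i) follow from homogeneity.

When the $|w_i|$ are distinct and nonzero, partial fractions give $f=\sum_i|w_i|^{2K-1}/\prod_{l\ne i}(w_i^2-w_l^2)$. The graph of $f$ is therefore the closure of a semialgebraic set, and so is semialgebraic.

A Laplace variable is a standard Gaussian times $\sqrt{2\tau}$, with $\tau$ an independent standard exponential. Hence

$$f^2=\frac4\pi\Big(\mathbb E\big(\textstyle\sum_iw_i^2\tau_i\big)^{1/2}\Big)^2 .$$

Jensen's inequality gives the upper bound in (ii). By the reverse Minkowski inequality for the exponent $1/2$, increasing $w_i^2$ by $u\ge0$ increases $f^2$ by at least $uf(e_i)^2=u$. This gives the lower bound, and also $fc_i=\partial(f^2)/\partial(w_i^2)\ge1$. □

Call a vector *pure* if it has exactly one nonzero entry, and *mixed* if it has more. For a mixed $w$, choose $b$ with $|w_b|$ largest and write $c=c_b$. Define the scale-invariant quantities

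$$\delta=\frac{c_0}{c}-1,\qquad h=\frac{\partial_b^2f}{c},\qquad r=\sum_{i\ne b}\frac{w_i^2}{w_b^2},\qquad y=\sum_{i\ne b}\frac{c_iw_i^2}{c\,w_b^2},\qquad q=\frac y{1+y}. \tag{7}$$

Note that $0<r\le y\le(1+\delta)r$.

**Lemma A.2.** *For every mixed $w$, we have $0<\delta<1$, $\ q\le1-\delta$, and*

$$h<q-\tfrac54\,\delta q^2 .$$

PROOF. Normalize $w_b=1$. Put

$$\xi=\frac{t^2}{1+t^2},\qquad A=\sum_{i\ne b}\frac{w_i^2}{1+w_i^2t^2},\qquad\langle g\rangle=\frac4{\pi c}\int_0^\infty g\phi\,dt .$$

Then $\langle1\rangle=1+\delta$, $\langle\xi\rangle=\delta>0$, and $\langle A\rangle=y$. Eq. (6) gives $h=1-4\langle\xi(1-\xi)\rangle$. We have $-t\phi'/\phi=2t^2A+2\xi$. Integrating the derivatives of $t\phi$ and of $t(1-\xi)\phi$ over $(0,\infty)$ yields

$$2\langle t^2A\rangle=1-\delta,\qquad2\langle\xi A\rangle=h . \tag{8}$$

Since $t^2A\ge r\xi$, we get $2r\delta\le1-\delta$. Therefore $\delta<1$ and $y\le2r\le(1-\delta)/\delta$, which means $q\le1-\delta$.

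Let $\nu=(1-\delta)/(1+\delta)\in(0,1)$, so that $\delta=(1-\nu)/(1+\nu)$. We derive three bounds on $h$.

First, $\xi$ is strictly increasing and $A$ is strictly decreasing. Chebyshev's association inequality gives $\langle\xi A\rangle\langle1\rangle<\langle\xi\rangle\langle A\rangle$, that is,

$$h<(1-\nu)y . \tag{9}$$

Second, $(1+t^2)A$ is non-decreasing because all $w_i^2\le1$. Apply the association inequality to this function and $1-\xi$, under the measure $\xi\phi\,dt$. We obtain $\langle\xi A\rangle\langle\xi\rangle\le\langle t^2A\rangle\langle\xi(1-\xi)\rangle$. By Eq. (8), this reads $4h\delta\le(1-\delta)(1-h)$, that is,

$$h\le\nu/(2-\nu). \tag{10}$$

Third, let $S=|\sum_{i\ne b}w_ix_i|$ and $m_k=\mathbb E\,S^ke^{-S}$. As a function of $w_b>0$, we have $f=\mathbb E[S+w_be^{-S/w_b}]$. Hence $c=m_0+m_1$ and $ch=m_2$. By Fourier inversion, $c_0$ is four times the density of $\langle w,x\rangle$ at zero, so $c_0=2m_0$. It follows that $m_1/m_0=\nu$.

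The law of $S$ reweighted by $e^{-S}$ has a log-concave density on $[0,\infty)$, because convolution preserves log-concavity. The second moment of such a law is at most twice its squared mean [Karlin et al. 1961]. Thus $m_2/m_0\le2\nu^2$, that is,

$$h\le2\nu^2/(1+\nu). \tag{11}$$

Let $\bar h$ be the smaller of the bounds in Eqs. (10) and (11). It comes from Eq. (11) when $\nu\le\frac12$, and from Eq. (10) otherwise. Define

$$\psi(z)=\frac{\bar h}z+\frac54\delta z,\qquad q_0=\frac{\bar h}{\bar h+1-\nu}.$$

Substitution gives

$$1-\psi(q_0)=\begin{cases}\nu\delta\,\dfrac{(1-2\nu)(2-\nu)}{2(1+\nu^2)},&\nu\le\frac12,\\[3mm]\nu\delta\,\dfrac{(2\nu-1)(2\nu^2-\nu+2)}{4(2-\nu)(\nu^2-2\nu+2)},&\nu>\frac12.\end{cases}$$

So $\psi(q_0)\le1$. Since $\bar h\le2\nu^2/(1+\nu)$, we also have

$$\psi(1-\delta)\le\nu+\frac{5\nu(1-\nu)}{2(1+\nu)^2}\le\nu+\frac58(1-\nu)<1 .$$

If $q\le q_0$, Eq. (9) gives $h/q<(1-\nu)/(1-q)\le\bar h/q_0$, so $h/q+\frac54\delta q<\psi(q_0)\le1$. If $q_0<q\le1-\delta$, convexity of $\psi$ gives $h/q+\frac54\delta q\le\psi(q)<1$. □

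PROOF OF THEOREM 4.1. After rescaling $B$ by $\varrho$ and dividing by a constant, the objective in the coordinates $W$ is

$$\mathcal R(W)=\sum_jf(w_j)+\tfrac12\|W^{-1}\|_F^2 .$$

A change of coordinates preserves the signature of the Hessian at a critical point. A global minimizer exists, and all signed permutations have the same value. It therefore suffices to find negative curvature at every critical point $W$ that is not a signed permutation.

*Step 1: consequences of criticality.* Write $B=W^{-1}$, $c_{ji}=c_i(w_j)$, and $J_{ji}=c_{ji}W_{ji}$. Criticality means $J=B^TBB^T$. With $\Gamma=B^TB$, this gives

$$WW^T=\Gamma^{-1},\quad JW^T=\Gamma,\quad JJ^T=\Gamma^3,\quad W^TJ=BB^T,\quad J^TJ=(BB^T)^3 .$$

Let $\gamma_j=\Gamma_{jj}=f(w_j)$. Jensen's inequality for the spectral measures of $\Gamma$ and $BB^T$ gives

$$\gamma_j\|w_j\|^2\ge1,\qquad\gamma_j^3\le\sum_ic_{ji}^2W_{ji}^2,\qquad\Big(\sum_jc_{ji}W_{ji}^2\Big)^3\le\sum_jc_{ji}^2W_{ji}^2 . \tag{12}$$

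If $w_j=\omega e_i$ is pure, the first two inequalities force $|\omega|=1$. Equality then holds in the first, so $e_j$ is an eigenvector of $\Gamma^{-1}=WW^T$. Hence column $i$ of $W$ has no other nonzero entry. In particular, $W$ has a mixed row.

Let $c_j^-=\min_ic_{ji}$. From $\gamma_j\ge c_j^-\|w_j\|^2$, Eq. (12), and Lemma A.1(ii), we obtain

$$\gamma_j^2\ge c_j^-,\qquad(c_j^-)^{3/2}\le c_j^-\gamma_j\le\gamma_j^2/\|w_j\|^2\le4/\pi . \tag{13}$$

*Step 2: choice of the row.* Among the mixed rows, choose $w_a$ with the largest $\delta$. Let $b,c,\delta,h,r,y,q$ refer to this row, and put

$$\omega=W_{ab},\qquad\beta=\sqrt c,\qquad p=1-q,\qquad d=\frac{y-r}{1+y},\qquad s=\frac{\gamma_a}\beta-1 .$$

Eq. (13) gives $s\ge0$. Each ratio $z=c_{ai}/c$ lies in $[1,1+\delta]$, so $z^2\le z+(1+\delta)(z-1)$. Insert this into the second inequality of Eq. (12), and divide by $c\gamma_a=c^2\omega^2(1+y)$. The result is $(1+s)^2\le1+(1+\delta)d$. Using $y\le(1+\delta)r$ and Lemma A.2, we get

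$$2s\le2s+s^2\le(1+\delta)d\le\delta q\le\tfrac14 . \tag{14}$$

Lemma A.1(ii) gives $c^{3/2}(1+s)=c\gamma_a\ge1$, so $1/c\le(5/4)^{1/3}$. Together with Eq. (13), this shows that for all $j$,

$$c_j^-/c\le(20/\pi^2)^{1/3}<23/18 . \tag{15}$$

*Step 3: the other entries of column $b$.* Let $\mu_j=c_{jb}W_{jb}^2/\beta$. Then $\mu_a=\beta\omega^2=p(1+s)$. Below, $\sum'$ runs over the $j\ne a$ with $W_{jb}\neq0$. These rows are mixed by Step 1, so $c_{j0}\le(1+\delta)c_j^-$ by the choice of $a$. Hence $\theta_j=c_{j0}/c_{jb}-1$ lies in $[0,\delta]$, and Eq. (15) gives

$$3-\frac{c_{jb}}c\ge g(\theta_j),\qquad\text{where }g(\theta)=3-\frac{23}{18}\cdot\frac{1+\delta}{1+\theta}.$$

The last inequality of Eq. (12) says that $(\mu_a+\sum'\mu_j)^3\le\mu_a+\sum'\mu_jc_{jb}/c$. Since $z^3\ge3z-2$ for $z\ge0$, we conclude that

$$\sum\nolimits'\mu_j\,g(\theta_j)\le2(1-\mu_a)=2(q-ps). \tag{16}$$

*Step 4: the second derivative.* Take $H$ from Eq. (4). Its row $a$ is $e_b-\beta\omega w_a$, and its row $j\neq a$ is $-\beta W_{jb}w_a$. By Lemma A.1(i), the second derivative of $\sum_jf(w_j)$ along $H$ is at most

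$$ch+\beta^2\omega^2\sum\nolimits'c_{jb}W_{jb}^2\big(1+(1+\theta_j)r\big). \tag{17}$$

The second derivative of $\frac12\|W^{-1}\|_F^2$ is $\|BHB\|_F^2+2\langle B,BHBHB\rangle$, where

$$BHB=Be_ae_b^TB-\beta e_be_a^T,$$

$$BHBHB=B_{ba}Be_ae_b^TB-\beta Be_ae_a^T-\beta e_be_b^TB+\beta^2\omega\,e_be_a^T .$$

Put $m=(BB^T)_{bb}=\beta(\mu_a+\sum'\mu_j)$. Using $(B^TBB^T)_{ab}=J_{ab}=\beta^2\omega$, this second derivative equals

$$\gamma_am+\beta^2-2\beta(\gamma_a+m)+4\beta^2\omega B_{ba}-2\beta B_{ba}^2 .$$

The last two terms sum to at most $2\beta^3\omega^2=2c\mu_a$. We now add Eq. (17) and substitute $\gamma_a=\beta(1+s)$, $p(1+r)=1-d$, and $pr=q-d$. This gives

$$\frac1c\nabla^2\mathcal R[H,H]\le h-q-2qs+ps^2+\sum\nolimits'\mu_j\,\kappa(\theta_j), \tag{18}$$

where

$$\kappa(\theta)=2s+(1+s)\big((q-d)\theta-d\big).$$

*Step 5: comparison.* Let $\chi=\frac58\delta q+s$. We claim that $\kappa\le\chi g$ on $[0,\delta]$. Since $\kappa$ is affine and $g$ is concave, it suffices to check the endpoints.

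At $\theta=0$, Eq. (14) gives $d\ge s$ and $\chi\ge\frac94s$. Also $g(0)\ge\frac49$. Hence $\kappa(0)\le s\le\chi g(0)$.

At $\theta=\delta$, Eq. (14) gives

$$\kappa(\delta)\le2s+(1+s)(\delta q-2s)\le\delta q+s\le\tfrac{31}{18}\chi=\chi g(\delta).$$

This proves the claim. By Eq. (16), the sum in Eq. (18) is at most $2\chi(q-ps)\le\frac54\delta q^2+2qs-2ps^2$. Lemma A.2 now yields

$$\frac1c\nabla^2\mathcal R[H,H]\le h-q+\tfrac54\delta q^2-ps^2<0 .\qquad\square$$

PROOF OF THEOREM 6.1. A minimizer exists because $f(w)\ge\|w\|$ and $|\det W|\le\prod_j\|w_j\|$. At a critical point $J=B^T$, so $JW^T=W^TJ=I$. A pure row is therefore some $\pm e_i$, and it is the only row that meets column $i$.

If $W$ is not a signed permutation, choose $a$ and $b$ as in Step 2, and take $\beta=c$ in Eq. (4). We have $c\omega^2=p$, $\sum'c_{jb}W_{jb}^2=q$, and $B_{ba}=c\omega$. The second derivative of $-\log|\det W|$ along $H$ is

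$$\operatorname{tr}\big((HB)^2\big)=B_{ba}^2-2\beta+\beta^2\omega^2=-2cq .$$

The bound in Eq. (17) holds for any $\beta$. Since $\theta_j\le\delta$ and $r\le y$, it is at most $ch+cq(1+\delta q)$. The total is at most $c(h-q+\delta q^2)$, which is negative by Lemma A.2. □

**Lemma A.3.** *For Lebesgue-almost every invertible initial matrix, the flow in Eq. (5) converges to some $\varrho\Pi$.*

PROOF. Along the flow, $\dot F=-\frac14\|\nabla F\,B^T\|_F^2$. A trajectory therefore stays in a compact sublevel set and exists for all positive times. On this set, $-\dot F$ is at least a positive constant times $\|\nabla F\|_F\|\dot B\|_F$.

Near any point $\bar B$, a $C^1$ semialgebraic function satisfies $|F-F(\bar B)|^\vartheta\le C\|\nabla F\|_F$ for some $\vartheta<1$ [Kurdyka 1998]. Take $\bar B$ to be a limit point of the trajectory. Near $\bar B$, the length of the trajectory is then bounded by a constant times the decrease of $(F-F(\bar B))^{1-\vartheta}$. Hence the trajectory converges to $\bar B$, which is critical.

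At a critical point, the linearization of Eq. (5) is minus the Hessian composed with a positive definite operator. By Theorem 4.1, it has a positive eigenvalue unless the point is some $\varrho\Pi$. The time-one map of the flow is $C^1$ with everywhere invertible derivative. For such a map, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [Lee et al. 2019]. □

We next fix coordinates for the algorithm. Let $Y\in\mathbb R^{K\times N}$ satisfy $YY^T=NI$ and have rows spanning the leading $K$ right singular vectors of $D$. Among such matrices, take one closest to $V_\star$. Put $X=DY^T/N$ and $Z'=D-XY$. Then $X^TZ'=0$ and $Z'Y^T=0$.

With probability tending to one, $\|Z'\|_2\le\|Z\|_2=O(\sqrt N)$, and the $K$ nonzero singular values of $U_\star V_\star$ are $(1+o(1))\sqrt{2MN}$. The row spaces of $Y$ and $V_\star$ are therefore at an angle tending to zero [Wedin 1972]. Together with the law of large numbers, this gives

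$$\|Y-V_\star\|_F=o(\sqrt N),\qquad\|X-U_\star\|_F=o(\sqrt M),$$

$$\frac{X^TX}M\to2I,\qquad\sup_{\|w\|\le1}\Big|\frac{\|Xw\|_1}M-f(w)\Big|\to0 . \tag{19}$$

We work on events of probability tending to one on which these estimates hold with deterministic rates. Write each iterate as $V_t=B_t^TY+E_t$, where $E_tY^T=0$.

**Lemma A.4.** *Fix a compact set of invertible matrices and a constant $C$. Uniformly over $B_t$ in this set and $\|E_t\|_F\le C$, we have*

$$\|U_{t+1}-XB_t^{-T}\|_F=O(\epsilon\sqrt M),\qquad\|E_{t+1}\|_F=O(\epsilon),$$

$$B_{t+1}=B_t-\frac\epsilon4\nabla F(B_t)B_t^TB_t+o(\epsilon)+O\big(\|E_t\|_F/N\big).$$

PROOF. Write $B=B_t$, $W=B^{-1}$, $E=E_t$, and $U=U_{t+1}$. The optimality condition of the Lasso is

$$U=\Big(NXB+Z'E^T-\frac{\lambda_1}2S\Big)\big(NB^TB+EE^T\big)^{-1},$$

where $S$ is a subgradient of $\|\cdot\|_1$ at $U$. Thus $U=XW^T+\Delta$, where, in Frobenius norm,

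$$\Delta=-\frac{\lambda_1}{2N}SWW^T+O\big(\sqrt M\,\|E\|_F/N\big)=O(\epsilon\sqrt M). \tag{20}$$

In particular, $(U^TU+\lambda_2I)/M=2WW^T+o(1)$. The ridge update gives

$$E_{t+1}=(U^TU+\lambda_2I)^{-1}\Delta^TZ'=O(\epsilon),\qquad B_{t+1}=X^TU(U^TU+\lambda_2I)^{-1}.$$

Substituting $X=(U-\Delta)B^T$, we obtain

$$B_{t+1}=B-B(\lambda_2I+\Delta^TU)(U^TU+\lambda_2I)^{-1}. \tag{21}$$

Let $z_j$ be row $j$ of $S^TX/M$. By Eq. (19), $\langle z_j,w\rangle\le f(w)+o(1)\|w\|$ for all $w$. Since $S$ agrees with the sign of $U$ on its support and $\|\Delta\|_1=o(M)$, we also have $\langle z_j,w_j\rangle=f(w_j)+o(1)$. At every limit point of $(z_j,w_j)$, the first component is therefore a subgradient of $f$ at the second. By differentiability and compactness, $z_j=\nabla f(w_j)+o(1)$ uniformly.

Let $J$ have rows $\nabla f(w_j)$. Eq. (20) now gives

$$\Delta^TU/M=-\tfrac12\ell_1\epsilon\,WW^TJW^T+o(\epsilon)+O(\|E\|_F/N).$$

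Insert this into Eq. (21) and use $\nabla F(B)=2\ell_2B-\ell_1W^TJW^T$. □

**Lemma A.5.** *Under either start, $\|E_1\|_F$ is bounded in probability, and $B_1$ converges in distribution to a law that has a Lebesgue density.*

PROOF. All estimates here hold in probability. We use

$$B_1=X^TU_1(U_1^TU_1+\lambda_2I)^{-1},\qquad E_1=(U_1^TU_1+\lambda_2I)^{-1}U_1^TZ'.$$

In both cases below, $U_1^TU_1/M$ converges in distribution to an almost surely positive definite matrix, which proves the claim on $E_1$. We will also find $B_1=\varsigma\Psi(G)+o(1)$, where $G$ converges in distribution to a $K\times K$ matrix of i.i.d. Gaussians. By the inverse function theorem, it then suffices to show that $\Psi$ is $C^1$ on the invertible matrices, with Jacobian determinant nonzero almost everywhere.

*Start (a).* Let $G=U_\star^TR$, so that $V_0=\varsigma(G^TV_\star+R^TZ)$. Then

$$V_0V_0^T/N=\varsigma^2(G^TG+\sigma^2I)+o(1),\qquad DV_0^T/N=\varsigma U_\star G+o(\sqrt M).$$

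Since $\lambda_1/N\to0$, the optimality condition of the Lasso gives

$$U_1=\varsigma^{-1}U_\star G(G^TG+\sigma^2I)^{-1}+o(\sqrt M).$$

Hence $\Psi(G)=G+\sigma^2G^{-T}$. Its Jacobian determinant is a rational function that tends to $1$ along $G=zI$ as $z\to\infty$. It is therefore nonzero almost everywhere.

*Start (b).* Let $G=V_\star R^T$, and condition on $V_\star$ and $R$. The rows of $DR^T$ are independent copies of $G^Tx+\sigma(RR^T)^{1/2}g$, where $g$ is a standard Gaussian vector independent of $x$. Moreover, $RR^T\to I$.

The Lasso solution is locally Lipschitz in its Gram matrix and its penalty, so replacing these by their limits changes $U_1$ by $o(\sqrt M)$. The law of large numbers gives

$$\Psi(G)=\mathbb E[xu^T]\,\mathbb E[uu^T]^{-1},\qquad u=\operatorname{soft}_\tau(G^Tx+\sigma g).$$

Here $\tau=\ell_1/(2\varsigma)$, and $\operatorname{soft}_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$ acts entrywise. Given $x$, the entries of $u$ are independent and non-constant, so $\mathbb E[uu^T]$ is positive definite.

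Let $\psi_k(z)=\mathbb E\,[\operatorname{soft}_\tau(z+\sigma g_1)^k]$, and let $G_j$ be column $j$ of $G$. The entries of the two matrices defining $\Psi$ are

$$\mathbb E\,x_i\psi_1(G_j^Tx),\qquad\mathbb E\,\psi_1(G_j^Tx)\psi_1(G_l^Tx)\ \ (j\ne l),\qquad\mathbb E\,\psi_2(G_j^Tx).$$

We have $\psi_2'=2\psi_1$, and $\psi_1''$ is a difference of two shifted Gaussian densities. Thus $\psi_1$, $\psi_2$, and their first derivatives are entire, with polynomial growth on $\{|\operatorname{Im}z|\le\frac12|\operatorname{Re}z|\}$. It follows that $\Psi$ is $C^1$, and that its Jacobian determinant at $zG$ is analytic in $z>0$ for each fixed $G$.

The map $G\mapsto z\Psi(zG)$ is $\Psi$ with $(\tau,\sigma)$ replaced by $(\tau/z,\sigma/z)$. As $z\to\infty$, dominated convergence shows that its derivative at an invertible $G$ tends to the derivative of $G\mapsto G^{-T}$, which is nonsingular. The Jacobian determinant therefore has only isolated zeros on almost every ray from the origin. Hence it is nonzero almost everywhere. □

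PROOF OF THEOREM 5.4. Let $F_*=\min F$, and let $\Phi_T$ be the time-$T$ map of Eq. (5). A $C^1$ semialgebraic function has finitely many critical values. Choose $\zeta>0$ so that none lies in $(F_*,F_*+2\zeta]$. By decreasing $\zeta$, we can make every point of $\mathcal S=\{F\le F_*+2\zeta\}$ as close as we wish to some $\varrho\Pi$.

The open sets

$$\mathcal O_T=\{B:\ F(B)<T,\ F(\Phi_T(B))<F_*+\zeta\}$$

increase with $T$, and their union has full measure by Lemma A.3. By Lemma A.5, we can choose $T$ and $C$ so that, with limiting probability at least $1-\eta$, we have $B_1\in\mathcal O_T$ and $\|E_1\|_F\le C$. The choice of $T$ depends only on $F$, $\zeta$, $\eta$, and the limiting law of $B_1$. We work on this event.

Lemma A.4 gives $B_2=B_1+O(\epsilon)$ and $\|E_2\|_F=O(\epsilon)$. From then on, as long as $B_t$ stays in a fixed compact neighborhood of $\{F\le T\}$, it follows the Euler scheme for Eq. (5) with step $\epsilon$ and error $o(\epsilon)$ per step. The vector field is Lipschitz there. By Gronwall's inequality and induction on $t$, we have $B_t=\Phi_{\epsilon t}(B_1)+o(1)$ uniformly for $t\le t_0=\lceil T/\epsilon\rceil$. Hence $B_{t_0}\in\mathcal S$ for large $N$.

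For $t\ge t_0$ with $B_t\in\mathcal S$, Lemma A.4 gives $\|E_{t+1}\|_F=O(\epsilon)$ and

$$F(B_{t+1})=F(B_t)-\frac\epsilon4\|\nabla F(B_t)B_t^T\|_F^2+o(\epsilon).$$

If $F(B_t)\ge F_*+\zeta$, the squared norm is bounded away from zero, so $F$ decreases. Otherwise $F(B_{t+1})\le F_*+\zeta+O(\epsilon)$. In both cases $B_{t+1}\in\mathcal S$ for large $N$, so the iterates never leave $\mathcal S$.

For all $t>t_0$, we thus have $U_t=XB_{t-1}^{-T}+o(\sqrt M)$ and $V_t=B_t^TY+o(\sqrt N)$. Here $B_{t-1},B_t\in\mathcal S$ and $B_t-B_{t-1}=O(\epsilon)$, so both are close to the same $\varrho\Pi$. If $\zeta$ was chosen small enough, Eq. (19) gives $\operatorname{err}_t\le\eta$. Replacing $T$ by $T+1$ completes the proof. □
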